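# The Complexity of Finite-Dimensional Convex Optimization with Inexact but Relatively Accurate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods minimize a smooth convex function of $d$ variables to accuracy $\varepsilon$ with $O(d\log(1/\varepsilon))$ exact gradients. In machine learning, gradients are sampled or compressed, and often the only guarantee is that the error is at most a fraction $\alpha$ of the gradient norm. Gradient descent tolerates such errors. We show that polynomial oracle complexity does not survive them, whichever algorithm is used.

For every fixed $d$ and every sufficiently small fixed $\alpha>0$, the optimal number of queries is $\Theta(\log^d(1/\varepsilon))$. When $d$ grows and $\alpha\le1/2$, a number of queries polynomial in $d$ and $\log(1/\varepsilon)$ is possible if and only if $\varepsilon\ge(\alpha/d)^{O(1)}$. Unbiased estimates do not restore polynomial complexity either: under the strong growth condition, we determine the sample complexity up to a constant in the exponent. The lower bounds hold for all randomized algorithms.

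## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a smooth convex loss. An algorithm queries points $x$ and receives vectors $g$ satisfying

$$\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|.\tag{1}$$

Its task is to find a point whose value is within $\varepsilon$ of the minimum. Throughout, $\Lambda=\log(1/\varepsilon)$.

For $\alpha=0$, the classical theory has two halves (Nemirovski & Yudin, 1983). Gradient methods have a cost that is independent of $d$ and polynomial in $1/\varepsilon$. The center-of-gravity method (Levin, 1965; Newman, 1965) has cost $O(d\Lambda)$, which is polynomial in the number of variables and the number of requested digits.

### 1.1 Limitation of the Existing Theory

Model (1) has long been studied (Polyak, 1987), but the results known to us concern the first half. They cover gradient descent with biased estimates (Chen & Luss, 2018; Ajalloeian & Stich, 2020) and accelerated methods (Tyurin et al., 2026). Vasin & Gasnikov (2026) study lower bounds for gradient methods and record the optimal dependence on the error level and the conditioning as unresolved.

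This work addresses the second half:

> Can a smooth convex function be minimized with $\mathrm{poly}(d,\Lambda)$ relatively accurate gradients? If not, how many are needed?

Cutting-plane methods tolerate absolute errors that are polynomially small in $\varepsilon$; see, e.g., Kerger et al. (2024). For fixed $\alpha>0$, however, we know of no earlier upper bound below a power of $1/\varepsilon$, even in the plane. We also know of no fixed-dimensional lower bound above order $\Lambda$.

### 1.2 Distinctions between Descending and Cutting

**A relatively accurate gradient gives a descent direction.** Inequality (1) implies $\langle g,\nabla f(x)\rangle\ge(1-\alpha)\|\nabla f(x)\|^2$.

**It need not give a valid cut.** Let $\gamma=\alpha/3$ and $f(x)=(\gamma^2x_1^2+x_2^2)/2$. At $x=(1,\gamma)$, the reply $g=(-2\gamma^2,\gamma)$ satisfies (1). The halfspace $\{z:\langle g,z-x\rangle\le0\}$ excludes the minimizer.

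**Rescaling does not repair the cut.** Cutting-plane methods are invariant under linear changes of variables, but (1) is not. Making a narrow valley round also magnifies the gradient error along the valley.

### 1.3 Contributions of This Work

We answer the question in the negative and quantify the loss. In fixed dimension, an arbitrarily small fixed relative error raises the complexity from order $\Lambda$ to order $\Lambda^d$. In growing dimension, we identify the precision at which polynomial complexity returns. For unbiased estimates, we prove upper and lower bounds that match up to a constant in the exponent.

The lower bound embeds nested search problems in a convex function so that their costs multiply. The upper bounds come from two algorithms. One recurses on the dimension, and the other on the smoothness constant.

## 2 Motivating Application: Sampled and Compressed Gradients

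Rounding every coordinate of a gradient to a multiple of $2^{-p}\|\nabla f(x)\|_\infty$ gives (1) with $\alpha=\sqrt d\,2^{-p}$. Thus $\log(1/\alpha)$ measures the number of reliable leading digits.

Sampling leads to the same model. The next statement is the reduction of Chen & Luss (2018, Section 4.1) for consistent, possibly biased, estimators. It follows from a union bound over the queries.

**Proposition 1.** *Suppose that, conditionally on the past, an estimate based on $N$ samples violates (1) with probability at most $Ae^{-N\omega(\alpha)}$. If $N\ge\omega(\alpha)^{-1}\log(3AT)$, then with probability at least $2/3$ the replies to $T$ adaptive queries all satisfy (1).*

Sampling lets the algorithm choose $\alpha$, at a price. The total cost therefore depends on how the number of queries varies with $\alpha$.

## 3 Setting and Notations

Unmarked norms are Euclidean or operator norms, and logarithms are natural. We write $\mathbb B(x,r)$ for a closed Euclidean ball. For a closed convex set $X$, the projection is $\Pi_X$, and the normal cone at $x\in X$ is

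$$N_X(x)=\{q:\langle q,z-x\rangle\le0\text{ for all }z\in X\}.$$

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. We take $0<\varepsilon\le1/8$.

**Definition 1.** A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The class $\mathcal F_d$ consists of the convex $1$-smooth functions on $\mathbb R^d$ that have a minimizer $x^*$ with $\|x^*\|\le1$.

Smoothness $L$ and radius $R$ are covered by replacing $\varepsilon$ with $\varepsilon/(LR^2)$.

**Definition 2.** An algorithm *succeeds* if it outputs $x$ with $f(x)-f(x^*)\le\varepsilon$. It may be randomized, query anywhere in $\mathbb R^d$, and perform unlimited computation between queries.

## 4 Complexity Results

### 4.1 Assumptions

We consider two oracles. Neither returns function values.

**Assumption 1 (relative error).** Every reply satisfies (1), for a known $\alpha\in(0,1)$.

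**Assumption 2 (strong growth).** Every reply is a fresh random vector with mean $\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2\|\nabla f(x)\|^2$, for a known $\sigma>0$.

Let $Q(d,\varepsilon,\alpha)$ be the least query budget with which some algorithm succeeds with probability at least $2/3$, for every $f\in\mathcal F_d$ and every oracle obeying Assumption 1. Define $S(d,\varepsilon,\sigma)$ in the same way under Assumption 2.

### 4.2 Results

With exact gradients, hard instances are commonly built from maxima of affine functions (Nemirovski & Yudin, 1983). These can be smoothed (Guzmán & Nemirovski, 2015) and analyzed by counting information (Braun et al., 2017). Under relative error, $k$ such instances can be combined so that their costs multiply. Nested search also underlies the two-dimensional lower bound for Tarski fixed points of Etessami et al. (2020). Here the nesting must preserve smoothness and convexity.

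**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $k$ be an integer such that*

$$1\le k\le\min\Big\{d,\ \frac{c_0\Lambda}{\log(2d/\alpha)}\Big\},\tag{2}$$

*and put*

$$b=\lfloor d/k\rfloor,\qquad m=\frac{b\Lambda}{351\,k\log(2b)}.$$

*Then $m\ge5b$. Any algorithm that succeeds with probability at least $1/2$ on all of $\mathcal F_d$ under Assumption 1 needs at least $m^k/4-1$ queries. If also $2\le k\le(d\Lambda)^{1/3}$, it needs at least $(d\Lambda)^{ck}$ queries.*

Blanchard et al. (2023) used recursive cutting planes with exact oracles to save memory. In the next result, the recursion instead finds query points at which an inexact cut is safe. The proof also uses proximal steps (Rockafellar, 1976) and accuracy certificates (Nemirovski et al., 2010).

**Theorem 3.** *Let $\alpha\le(50d)^{-2}$ and $J=\lceil4\Lambda/\log(1/\alpha)\rceil$. Under Assumption 1, a deterministic algorithm succeeds on all of $\mathcal F_d$ with at most*

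$$\big(Cd\log(d/\varepsilon)\big)^{\min\{d,J\}}$$

*queries.*

These two theorems answer the question of Section 1.1.

**Theorem 4.**

*(a) For fixed $d$ and fixed $0<\alpha\le(50d)^{-2}$,*

$$Q(d,\varepsilon,\alpha)=\Theta(\Lambda^d)\qquad(\varepsilon\to0).$$

*The lower bound holds for every fixed $\alpha\in(0,1)$.*

*(b) Let $d\to\infty$, with $\varepsilon$ and $\alpha\le1/2$ depending arbitrarily on $d$. Then $Q\le(d\Lambda)^{O(1)}$ if and only if $\Lambda=O(\log(d/\alpha))$.*

*(c) For every fixed $\alpha\in(0,1)$ and all sufficiently small $\varepsilon$, we have $Q(\lceil\Lambda^2\rceil,\varepsilon,\alpha)\ge\varepsilon^{-c}$, where $c$ is absolute.*

Under strong growth, plain and accelerated stochastic gradient methods match their deterministic rates (Schmidt & Le Roux, 2013; Vaswani et al., 2019). No algorithm does the same for the cutting-plane rate.

**Theorem 5.** *Fix $\sigma>0$, and allow constants to depend on $\sigma$.*

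*(a) For fixed $d$, we have $S=\Omega(\Lambda^d)$ and $S=O(\Lambda^d\log\Lambda)$ as $\varepsilon\to0$.*

*(b) Let $\ell=\min\{d,\sqrt{\Lambda/\log(d\Lambda)}\}$. Then $S\le(d\Lambda)^{C(1+\ell)}$. If $\ell\ge C$, then also $S\ge(d\Lambda)^{c\ell}$.*

*The lower bounds hold for Gaussian noise with covariance $\min\{\sigma^2,1\}\|\nabla f(x)\|^2I/d$.*

### 4.3 Interpretation

The table compares the three kinds of gradient as $\varepsilon\to0$.

| Gradient | Fixed $d$ | $d=\lceil\Lambda^2\rceil$ |
|---|---|---|
| Exact (classical) | $O(\Lambda)$ | $O(\Lambda^3)$ |
| Unbiased, fixed $\sigma>0$ | $\Lambda^d$, up to a factor $O(\log\Lambda)$ | $\exp\Theta(\sqrt{\Lambda\log\Lambda})$ |
| Relative error, small fixed $\alpha>0$ | $\Theta(\Lambda^d)$ | $\exp\Theta(\Lambda)$ |

The upper bound in the last entry comes from gradient descent (Lemma 10). Thus the complexity becomes a power of $1/\varepsilon$ already in polylogarithmic dimension.

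Theorem 4(b) is a statement about precision. Once $1/\varepsilon$ is superpolynomial in $d$, polynomial complexity requires every gradient to carry a constant fraction of the digits requested in the answer.

### 4.4 Remarks

The hard functions are strongly convex in the coordinates they use, with condition number at most $1/\varepsilon$. The oracle in Theorem 2 is a fixed function of the query.

The upper bounds in Theorem 5 use unbiasedness only to obtain a tail bound. They hold for any estimator as in Proposition 1 with constant $A$ and with $\omega(\alpha)$ at least a constant times a fixed power of $\alpha$.

The lower bounds concern what the two assumptions alone guarantee. Exact function values would allow finite differences. Likewise, gradients of individual convex losses that all share the minimizer would give valid cuts.

## 5 A Two-Dimensional Illustration

This section describes the arguments informally. The proofs are in Appendix A.

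Take $a_2\ll a_1$, a large number $W$, and a smoothed absolute value $\psi$. Consider

$$F(u)=\tfrac12\|u\|^2+3a_1^2\,\psi\Big(\frac{u_1}{a_1}-h_1\Big)+3a_2^2\,\psi\Big(\frac{u_2}{a_2}-h_2\Big(\frac{u_1}{Wa_2}\Big)\Big),$$

where $h_1$ is a random number and $h_2$ is a random smooth function. The last term creates a valley with a winding floor. The winding is slight enough for the quadratic term to keep $F$ convex.

Now compress the second axis. Convexity is preserved, but the second component of the gradient dominates except very near the floor. Everywhere else, the oracle can conceal $h_1$.

Locating $h_1$ takes about $\Lambda$ comparisons at well-separated values of $u_1$. At each of them the floor is in a fresh random position, and finding it takes about $\Lambda$ further comparisons. The total is $\Lambda^2$, and every additional coordinate repeats the effect.

The algorithm pays the same price. It first searches across the region of remaining candidates until the gradient has a visible component along the region's longest axis. A cut made there tolerates the error.

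## 6 Concluding Remarks

Relative gradient accuracy suffices for linear convergence on well-conditioned problems, but not for polynomial oracle complexity of smooth convex optimization. This holds even for unbiased Gaussian errors.

Three gaps remain. The matching fixed-dimensional upper bound under Assumption 1 is proved only for $\alpha\le(50d)^{-2}$, and we do not know whether it extends to every $\alpha<1$. Theorem 5(a) leaves a factor $\log\Lambda$. In growing dimension, we have not determined the constants in the exponents. All our bounds count queries and do not account for arithmetic.

## A Proofs

### A.1 Lemmas

**Lemma 6.** *Let $0\le n<d$. There are a locally finite family of closed axis-parallel unit cubes $\Gamma\subset\mathbb R^n$ and $C^2$ functions $\chi_\Gamma:\mathbb R^n\to[0,1]$, supported in $\Gamma$, such that:*

1. *Every point $y$ has $\chi_\Gamma(y)=1$ for some $\Gamma$.*
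2. *For all coefficients $\xi_\Gamma\in[-1,1]$, the function $h=\frac1{n+1}\sum_\Gamma\xi_\Gamma\chi_\Gamma$ satisfies $|h|\le1$ and $\|\nabla h\|,\|\nabla^2h\|\le B:=Cd^3$.*

*Proof.* For $n=0$, use one constant function. Otherwise, use the cubes of the $n+1$ lattices $\mathbb Z^n+\frac{i}{n+1}(1,\dots,1)$, for $0\le i\le n$.

Choose a $C^2$ function with values in $[0,1]$, supported in $[0,1]$, and equal to one on $[\frac1{2(n+1)},1-\frac1{2(n+1)}]$. Its first two derivatives can be bounded by $Cd$ and $Cd^2$. Let $\chi_\Gamma$ be the product of its translates over the coordinates.

Each coordinate of $y$ is at distance less than $\frac1{2(n+1)}$ from the grid values of at most one lattice. Some lattice is therefore avoided by all $n$ coordinates, which proves item 1. Cubes of one lattice have disjoint interiors, and all first and second partial derivatives of $\chi_\Gamma$ are bounded by $Cd^2$. This proves item 2. ∎

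**Lemma 7.** *For $\nu>0$, let*

$$\psi(z)=\max_{\|s\|_1\le1}\Big\{\langle s,z\rangle-\frac\nu2\|s\|^2\Big\}.$$

*Then $\psi$ is $(1/\nu)$-smooth, and $s=\nabla\psi(z)$ has the following properties.*

1. *We have $s_iz_i\ge0$ for all $i$, and $\|s\|_1=\min\{1,\|z\|_1/\nu\}$.*
2. *The vector $s$ is unchanged if any coordinates with $|z_i|<\|z\|_\infty-\nu$ are replaced by zero.*
3. *If $|z_i|>\nu$ and $|z_i|>|z_{i'}|+\nu$ for all $i'\ne i$, then $s=\operatorname{sign}(z_i)e_i$.*

*Proof.* The gradient is the unique maximizer, which is the projection of $z/\nu$ onto the unit $\ell_1$ ball. Hence it is $(1/\nu)$-Lipschitz, and

$$s_i=\operatorname{sign}(z_i)(|z_i|/\nu-t)_+,$$

where $t\ge0$ is the least value giving $\|s\|_1\le1$. Every feasible $t$ satisfies $t\ge\|z\|_\infty/\nu-1$. The three claims follow. ∎

**Lemma 8 (known facts).** *Let $Z$ be uniform on a compact convex set $K$ of dimension $k\ge1$. Let $\bar z$ be its mean and $L^2$ the largest eigenvalue of its covariance.*

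1. *$K\subseteq\mathbb B(\bar z,(k+1)L)$ (Kannan et al., 1995).*
2. *If $\langle w,Z\rangle$ has standard deviation $s>0$, then $\Pr(\langle w,Z-\bar z\rangle>ts)\ge1/e-t$ for all $t\ge0$ (Grünbaum, 1960, for $t=0$; Bertsimas & Vempala, 2004).*

*Also, if finitely many convex sets have a common relative interior point, the normal cone of their intersection is the sum of their normal cones (Rockafellar, 1970, Corollary 23.8.1).*

The next lemma concerns the Moreau envelope

$$\varphi_\lambda(x)=\min_p\Big\{\varphi(p)+\frac{\|p-x\|^2}{2\lambda}\Big\}$$

of a smooth convex function $\varphi$. The envelope is convex and $(1/\lambda)$-smooth, and it has the same minimizers as $\varphi$. The minimizing point $p^*$ satisfies

$$\nabla\varphi_\lambda(x)=(x-p^*)/\lambda=\nabla\varphi(p^*).\tag{3}$$

**Lemma 9.** *Let $\kappa\ge50$ and $\kappa^{-2}\le\beta\le2\kappa^{-2}$. Let $\varphi$ be convex and $(\kappa/\lambda)$-smooth. Then $O(d\log\kappa)$ gradients of $\varphi$ with relative error $\beta$ suffice to compute $\nabla\varphi_\lambda(x)$ with relative error $(1+4/\kappa)\beta$.*

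*Proof.* Translating, and multiplying $\varphi$ by $\lambda$, we may take $x=0$ and $\lambda=1$. Put $s=\|p^*\|$. Monotonicity of the gradient, smoothness and (3) give

$$s\le\|\nabla\varphi(0)\|\le(1+\kappa)s.$$

Query the origin, obtaining $g_0$. If $g_0=0$, return zero. Otherwise put $R=2\|g_0\|$, so that $s\le R\le3\kappa s$.

Run the center-of-gravity method on $\mathbb B(0,R)$. At the centroid $p_i$, obtain $g_i$, put $r_i=g_i+p_i$, and keep the halfspace $\langle r_i,z-p_i\rangle\le0$. Stop if $r_i=0$. Note that $\|r_i\|\le3\kappa R$.

Let $\zeta=\kappa^{-8}/54$. After $O(d\log\kappa)$ cuts, less than a fraction $\zeta^d$ of the volume remains. So for each $z\in\mathbb B(0,R)$, some point of $z+\zeta(\mathbb B(0,R)-z)$ has been cut off. This gives

$$\min_i\langle r_i,p_i-z\rangle\le6\zeta\kappa R^2\le\beta^2s^2/\kappa.$$

The bound also holds if some $r_i=0$. Choose probability weights $\pi_i$ that minimize $\max_{\|z\|\le R}\sum_i\pi_i\langle r_i,p_i-z\rangle$. By the minimax theorem, this value is at most $\beta^2s^2/\kappa$.

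Put $t_i=\|p_i-p^*\|$. The gradient error at $p_i$ is at most $\beta(s+\kappa t_i)$. Since $\varphi+\|\cdot\|^2/2$ is $1$-strongly convex,

$$\langle r_i,p_i-p^*\rangle\ge(1-\beta\kappa)t_i^2-\beta st_i.$$

With $\bar t=\sum_i\pi_it_i$, Jensen's inequality gives

$$(1-2/\kappa)\bar t^{\,2}-\beta s\bar t\le\beta^2s^2/\kappa.$$

Either $\bar t\le\beta s$, or division by $\bar t$ yields

$$\bar t\le\frac{1+1/\kappa}{1-2/\kappa}\,\beta s\le(1+4/\kappa)\beta s.$$

Return $-\sum_i\pi_ip_i$, which is within $\bar t$ of $\nabla\varphi_1(0)=-p^*$. ∎

The last lemma is a crude dimension-free bound, included to keep the paper self-contained. It uses the following stopping rule. For $f\in\mathcal F_d$ and $\alpha\le1/2$,

$$\|x\|\le2\ \text{ and }\ \|g\|\le\varepsilon/6\quad\Longrightarrow\quad f(x)-f(x^*)\le3\|\nabla f(x)\|\le\varepsilon.\tag{4}$$

**Lemma 10.** *If $\alpha\le1/2$, then $Q=O(\varepsilon^{-2})$.*

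*Proof.* Put $\mu=\varepsilon/72$. Starting at zero, iterate $x\leftarrow x-(g+\mu x)/20$ until (4) applies. At any earlier iterate, write $v=\nabla f(x)$ and $V=v+\mu x$.

If $\|x\|\le2$, then $\|v\|>8\mu$, so $\|V\|\ge\frac34\|v\|$. If $\|x\|>2$, convexity gives $\langle v,x\rangle\ge\langle v,x^*\rangle\ge-\|v\|\|x\|/2$, so $\|V\|^2\ge\frac34\max\{\|v\|,\mu\|x\|\}^2$.

In both cases $\|V\|\ge\mu$, and $g+\mu x$ is within $\frac23\|V\|$ of $V$. Each step therefore decreases the $2$-smooth function $f+\mu\|\cdot\|^2/2$ by at least $(\frac1{60}-\frac1{144})\mu^2$. The total decrease is at most $f(0)-f(x^*)\le1/2$. ∎

### A.2 Proof of Theorem 2

Set

$$W=\varepsilon^{-1/(27k)},\qquad\nu=1/W,\qquad a_j=W^{-5j}.$$

By (2), $W\ge(2d/\alpha)^{1/(27c_0)}$. We take $c_0$ small enough that $W$ dominates each of the finitely many fixed polynomials in $d/\alpha$ that arise below. In particular,

$$m=\frac{b\log W}{13\log(2b)}\ge5b.$$

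The function will depend on $kb\le d$ coordinates, and we ignore the others.

**Step 1: the function.** Write $u=(u_1,\dots,u_k)$ with $u_j\in\mathbb R^b$. Let $h_j:\mathbb R^{(j-1)b}\to[-1,1]^b$ have components of the form given in Lemma 6. All coefficients, over all components and all $j$, are independent and uniform on $[-1,1]$. Define

$$y_j(u)=\frac{u_{<j}}{Wa_j},\qquad z_j(u)=\frac{u_j}{a_j}-h_j(y_j(u)),\qquad s_j(u)=\nabla\psi(z_j(u)),$$

$$\phi_j(u)=3ba_j^2\,\psi(z_j(u)),\qquad F(u)=\tfrac12\|u\|^2+\sum_{j=1}^k\phi_j(u).$$

We call $y_j(u)$ the *context* of level $j$.

For $\|s\|_1\le1$, the Hessian of $3ba_j^2\langle s,z_j(u)\rangle$ has norm at most $3bB/W^2$. By the definition of $\psi$, the function $\phi_j+\frac{3bB}{2W^2}\|u\|^2$ is a maximum of convex functions. Since $3dB/W^2\le1/2$, the function $F$ is $\frac12$-strongly convex.

The map $z_j$ depends only on $u_{\le j}$ and is $(2/a_j)$-Lipschitz. By the chain rule, $\phi_j$ is $(12bW+1)$-smooth. Hence $F$ is $W^2$-smooth.

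Block $j$ of $\nabla\phi_j$ equals $3ba_js_j$. Its earlier blocks have total norm at most $3ba_jB/W\le a_j$, and its later blocks vanish. Thus

$$\nabla_jF=u_j+3ba_js_j+\sum_{l>j}\nabla_j\phi_l,\qquad\Big\|\sum_{l>j}\nabla_j\phi_l\Big\|\le a_j.\tag{5}$$

Call level $j$ *open* at $u$ if $\|z_j(u)\|_1<\nu$, and *locked* otherwise. At a locked level, some coordinate of $s_j$ has magnitude at least $1/b$ and the same sign as the corresponding coordinate of $z_j$. Substituting $u_j=a_j(z_j+h_j)$ in (5) gives

$$\text{level }j\text{ locked}\quad\Longrightarrow\quad\|\nabla_jF(u)\|\ge a_j.\tag{6}$$

Let $D$ multiply block $j$ by $W^{6j}$, and put

$$f(x)=W^{-12k-2}F(Dx).$$

This function is convex and $1$-smooth. By (6), every level is open at the minimizer, so $\|u_j\|\le2\sqrt b\,a_j$ there. Hence $f\in\mathcal F_d$.

If some level is locked at $u=Dx$, then (6) and smoothness give $F(u)-\min F\ge a_k^2/(2W^2)$. Therefore

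$$f(x)-\min f\ge\tfrac12W^{-22k-4}>\varepsilon.\tag{7}$$

A successful output must thus be open at every level. From now on we identify a query $x$ with $u=Dx$.

**Step 2: the oracle.** If all levels are open, return the exact gradient. Otherwise let $j$ be the largest locked level, and return $W^{-12k-2}DG$, where

$$G_i=\nabla_iF(u)\quad(i\ge j),\qquad G_i=u_i\quad(i<j).$$

By (5) and (6),

$$\|D(G-\nabla F)\|\le\sum_{i<j}4bW^i\le8bW^{j-1}\le\alpha W^j\le\alpha\|D\nabla F\|.$$

So the oracle satisfies Assumption 1.

**Step 3: counting distinct visits.** Consider an algorithm with budget $T$, and append its output as one more query. Let $P_j$ be the sequence of queries that are open at all levels greater than $j$.

Scan $P_j$ in order. Call a query a *center* if its projection $u_{\le j}$ is farther than $a_j/W^2$ from the projections of all earlier centers. Assign each center to itself, and every other query to the first center within that distance. Let $N_j$ be the number of centers.

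Then $N_k\le T+1$, and $N_0$ is the indicator that some query is open at every level. We will prove

$$\mathbb EN_{j-1}\le\frac{\mathbb EN_j+1}{m}\qquad(1\le j\le k).\tag{8}$$

Together with (7) and $m\ge5$, this gives

$$\frac12\le\mathbb EN_0\le\frac{T+1}{m^k}+\frac14,$$

which is the claimed bound.

Fix $j$. Condition on the algorithm's random bits and on all $h_l$ with $l\ne j$. Membership in $P_j$ then depends only on the query point. By (5), the replies depend on $h_j$ as follows:

- Outside $P_j$, the reply does not depend on $h_j$.
- At a query in $P_j$ with level $j$ locked, it depends on $h_j$ only through $s_j$.
- At any other query in $P_j$, it is determined by $h_j$ in a neighborhood of the context.

**Step 4: encoding the interaction.** To *expose* coordinate $i\in\{1,\dots,b\}$ at a center with context $y$ means to reveal certain coefficients of the $i$-th component of $h_j$: those whose cubes meet the closed $\ell_\infty$ ball of radius one around $y$.

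At a new center, first expose every coordinate that was exposed at an earlier center whose context is within $\ell_\infty$ distance two. Call these coordinates *inherited*. This rule has the following consequence:

$$\text{for an unexposed coordinate, no cube containing }y\text{ has had its coefficient revealed.}\tag{9}$$

Next, let $v=z_j(u)\in\mathbb R^b$ at the center. Repeatedly apply the first applicable rule below until a stop symbol is written. In each round, $M$ is the largest $|v_i|$ among exposed coordinates, or zero if there are none. The index $i^*$ is the first unexposed coordinate of largest magnitude.

1. If every unexposed coordinate has $|v_i|<M-2\nu$, write $(\mathrm{stop})$. This includes the case where all coordinates are exposed.
2. If $\big||v_{i^*}|-M\big|\le2\nu$, write $(\mathrm{tie},i^*)$ and expose $i^*$.
3. If another unexposed $i'$ has $\big||v_{i^*}|-|v_{i'}|\big|\le2\nu$, take the first such $i'$, write $(\mathrm{tie},i^*,i')$, and expose both.
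4. Otherwise write $(\mathrm{stop},i^*,\operatorname{sign}v_{i^*})$.

There are at most $(b+1)^2$ possible symbols. Let $\mathcal S$ be the string written over the whole run, and $R$ its number of ties. Its length is $N_j+R$.

The symbols and the revealed coefficients determine all replies. To see this, take a query assigned to a given center. Its context differs from that of the center by at most $W^{-3}$, and its vector $z_j$ differs from $v$ by at most $2/W^2\le\nu/2$. There are three cases.

- If all coordinates are exposed, then $h_j$ is known near the query's context.
- If rule 1 applied with some coordinate unexposed, the query is locked at level $j$. By Lemma 7(2), the exposed coordinates determine $s_j$.
- If rule 4 applied, the query is locked at level $j$. By Lemma 7(3), the stop symbol determines $s_j$.

In particular, if an assigned query is open at level $j$, all $b$ coordinates are exposed at its center.

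**Step 5: ties are rare.** We claim that every fixed string $\mathsf s$ with $r$ ties satisfies

$$\Pr(\mathcal S=\mathsf s)\le(4d/W)^r.\tag{10}$$

Replay the algorithm with symbols read from $\mathsf s$, without checking that they are true. Reveal coefficients as inheritance and the symbols prescribe, and form replies by the three cases above. Abandon the replay if a symbol names an already exposed coordinate or if the replay cannot otherwise continue.

In this replay, every choice of a query or of a coefficient to reveal depends only on coefficients already revealed. Conditionally on these, the remaining coefficients are still independent and uniform.

Consider a tie symbol with first index $i$. By Lemma 6 and (9), the current context lies in a cube with $\chi_\Gamma=1$ whose coefficient in component $i$ is unrevealed. Condition further on all other coefficients. Then $v_i$ is uniform on an interval of length at least $2/d$, while $M$ and all other coordinates of $v$ are fixed. The inequality asserted by the tie confines $v_i$ to a set of length at most $8\nu$. It therefore holds with conditional probability at most $4d/W$.

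Whether that inequality holds is determined by the coefficients revealed by the end of the round. By successive conditioning, the replay reaches all $r$ ties, with all their inequalities true, with probability at most $(4d/W)^r$. If $\mathcal S=\mathsf s$, the replay coincides with the real run and this event occurs. This proves (10).

By (10), the entropy of $\mathcal S$ is at least $\mathbb ER\cdot\log(W/(4d))$. Appending an end marker makes the strings prefix-free over an alphabet of size at most $(b+1)^2+1\le(2b)^3$. The source coding inequality gives

$$\mathbb ER\cdot\log\frac W{4d}\le H(\mathcal S)\le3\log(2b)\,(\mathbb EN_j+\mathbb ER+1).$$

Since $\log(W/(4d))-3\log(2b)\ge\frac12\log W$, we obtain

$$\mathbb ER\le\frac{6\log(2b)}{\log W}\,(\mathbb EN_j+1).\tag{11}$$

**Step 6: separated openings must be paid for separately.** The $N_{j-1}$ centers of $P_{j-1}$ belong to $P_j$ and are open at level $j$. Their level-$j$ contexts are pairwise farther apart than $a_{j-1}/(W^3a_j)=W^2$.

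Replace each by its assigned center in $P_j$. All coordinates are exposed at these centers, and their contexts are pairwise more than $4W$ apart in $\ell_\infty$. The $\ell_\infty$ balls of radius $2W$ around these contexts are therefore disjoint.

Fix one ball. For each coordinate, follow its inheritance backward in time until reaching a tie that exposed it. Each step moves to an earlier center and changes the context by at most two. There are two possibilities.

- Some chain leaves the ball. Then the ball contains the contexts of at least $W$ centers.
- All $b$ chains stay inside. Then at least $b/2$ ties occurred at contexts in the ball.

Summing over the disjoint balls gives

$$N_{j-1}\le\frac{N_j}W+\frac{2R}b.$$

For $j=1$ there is only one context and at most one ball, and the same argument applies.

Now use (11) and $1/W\le\log(2b)/(b\log W)$, and remove the conditioning. This proves (8).

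**The last assertion.** Suppose that $2\le k\le(d\Lambda)^{1/3}$. Then

$$m\ge\frac{c\,d\Lambda}{k^2\log(2d)}\ge c(d\Lambda)^{1/4}.$$

Together with $m\ge5$, this gives $m\ge(d\Lambda)^c$ after reducing $c$. Finally, $m^k/4-1\ge m^{k-1}\ge m^{k/2}$. ∎

### A.3 Proof of Theorem 3, Exponent $d$

All queries will lie in $\mathbb B(0,2)$. As soon as any reply has $\|g\|\le\varepsilon/6$, the entire algorithm *halts* and outputs that query. It then succeeds by (4).

At every other query, $\|\nabla f(x)\|\ge\varepsilon/12$. The unit vector $\hat g=g/\|g\|$ is within $2\alpha$ of $\nabla f(x)/\|\nabla f(x)\|$. Hence, by convexity,

$$f(z)\le f(x)\quad\Longrightarrow\quad\langle\hat g,z-x\rangle\le2\alpha\|z-x\|.\tag{12}$$

Set

$$\tau=\frac1{8\sqrt d},\qquad\theta_k=\tau\sqrt{2k},\qquad t=\frac{\tau\varepsilon}{100},\qquad\zeta=\frac{\tau t^2}4.$$

Then $\theta_d<1/5$. The bound on $\alpha$ gives $\alpha\le\tau/300$ and $2\alpha(d+2)\le\tau^2/4$.

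**The procedure.** Let $X\subseteq\mathbb B(0,2)$ be a nonempty compact convex set of dimension $k$. Unless the algorithm halts, $\mathrm{Solve}(X)$ returns a queried point $x\in X$, its normalized reply $\hat g$, and a vector $q\in N_X(x)$ such that

$$\|\hat g+q\|\le\theta_k.$$

For $k=0$, query the only point and take $q=-\hat g$. For $k\ge1$, start with $K=X$ and repeat the following steps.

1. Let $\bar z$ be the centroid of $K$. Let $v$ be a unit eigenvector for the largest eigenvalue $L^2$ of its covariance. Put $\rho=\tau L/4$ and
$$Y=X\cap\mathbb B(\bar z,\rho)\cap\{z:\langle v,z-\bar z\rangle=0\}.$$

2. Call $\mathrm{Solve}(Y)$, obtaining $x$, $\hat g$ and $q_Y$. Put $y=(x-\bar z)/\rho$, and decompose
$$q_Y=q+sv+\lambda y,$$
where $q\in N_X(x)$, $s\in\mathbb R$, $\lambda\ge0$, and $\lambda=0$ unless $\|y\|=1$. Put $w=\hat g+q$. If $\|w\|\le\theta_k$, return $(x,\hat g,q)$.

3. Query $x^+=\Pi_X(x-t\hat g)$, obtaining $\hat g^+$. Put $q^+=(x-x^+)/t-\hat g$, which belongs to $N_X(x^+)$. If $\|\hat g^++q^+\|\le\theta_k$, return $(x^+,\hat g^+,q^+)$.

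4. Replace $K$ by $K\cap\{z:\langle w,z-x\rangle\le\tau\rho\}$.

We show below that $K$ retains dimension $k$. Its centroid is therefore in the relative interior of $X$. So $Y$ has dimension $k-1$, and the decomposition in step 2 exists by Lemma 8.

**Each cut removes at least a quarter of the volume.** Since $y\perp v$,

$$\theta_{k-1}^2\ge\|w+sv+\lambda y\|^2\ge\|w\|^2-\langle w,v\rangle^2-\min\{\langle w,y\rangle,0\}^2.$$

At step 4 we have $\|w\|^2>\theta_{k-1}^2+2\tau^2$. Hence $\langle w,y\rangle\le-\tau$ or $|\langle w,v\rangle|\ge\tau$. Also,

$$\langle w,y\rangle=\langle\hat g+q_Y,y\rangle-\lambda\le1/5.$$

The removed points are those satisfying

$$\langle w,z-\bar z\rangle>\rho\,(\langle w,y\rangle+\tau).$$

If $\langle w,y\rangle\le-\tau$, the right side is nonpositive and the left side is nonconstant on $K$. If $|\langle w,v\rangle|\ge\tau$, the left side has standard deviation at least $\tau L$, and the right side is at most $\rho/3=\tau L/12$. In both cases, Lemma 8(2) shows that the removed fraction is at least $1/e-1/12>1/4$.

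**No cut removes points near the minimizer.** Let $x_X$ minimize $f$ on $X$, and put $X_\zeta=x_X+\zeta(X-x_X)$. We show that the inclusion $X_\zeta\subseteq K$ is preserved.

Suppose that step 3 does not return. Put $\Delta=\|x-x^+\|\le t$. By smoothness and the lower bound on the gradient norm,

$$\|\hat g^+-\hat g\|\le4\alpha+24t/\varepsilon\le0.3\tau.$$

Consequently $\Delta/t=\|\hat g+q^+\|\ge\theta_k-0.3\tau\ge\tau$. The projection inequality gives $\langle\hat g,x-x^+\rangle\ge\Delta^2/t\ge\tau\Delta$. Thus

$$f(x)-f(x^+)\ge\frac\varepsilon{12}(\tau-2\alpha)\Delta-\frac{\Delta^2}2\ge3t\Delta\ge12\zeta.$$

On $\mathbb B(0,2)$, which has diameter four, $f$ is $3$-Lipschitz. Every $z\in X_\zeta$ therefore satisfies

$$f(z)\le f(x_X)+12\zeta\le f(x).$$

If also $z\in K$, Lemma 8(1) gives $\|z-x\|\le(d+2)L$. By (12) and $q\in N_X(x)$,

$$\langle w,z-x\rangle\le2\alpha(d+2)L\le\tau\rho.$$

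So $z$ survives the cut.

**Query count and correctness.** The $k$-dimensional volume of $X_\zeta$ is $\zeta^k$ times that of $X$. The procedure therefore makes at most $1+k\log(1/\zeta)/\log(4/3)$ iterations. Its query count $T_k$ satisfies

$$T_0=1,\qquad T_k\le Ck\log(d/\varepsilon)\,(T_{k-1}+1).$$

Hence $T_d\le(Cd\log(d/\varepsilon))^d$.

Run $\mathrm{Solve}(\mathbb B(0,2))$, and suppose that it returns $(x,\hat g,q)$. Then $\|q\|\ge4/5$, so $\|x\|=2$ and $q=\|q\|x/2$. By (12) and $\|x^*\|\le1$,

$$\frac35\ge\langle\hat g+q,x-x^*\rangle\ge\frac45-6\alpha,$$

which is false. The algorithm must therefore halt, and it succeeds. ∎

### A.4 Proof of Theorem 3, Exponent $J$

By Section A.3, we may assume $J\le d$. If $\alpha<(50d)^{-2}\varepsilon^4$, increase $\alpha$ to this value. The oracle remains valid, and $J$ remains one.

Put $\kappa=\alpha^{-1/2}$. Then $\kappa\ge50d$, $\log\kappa=O(\log(d/\varepsilon))$, and $\kappa^{-J}\le\varepsilon^2$.

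Let $f_0=f$, and let $f_j$ be the Moreau envelope of $f_{j-1}$ with parameter $\kappa^j$. Each $f_j$ is convex, $\kappa^{-j}$-smooth, and minimized at $x^*$.

Since $(1+4/\kappa)^d\le2$, Lemma 9 applies repeatedly. For every $j\le J$, it gives an oracle $g_j$ for $\nabla f_j$ with relative error at most $\alpha(1+4/\kappa)^j\le2\alpha$. One call to $g_j$ costs at most $(Cd\log\kappa)^j$ original queries.

Start from $x_J=0$, where $\|\nabla f_J(x_J)\|\le\kappa^{-J}$. For $j=J,\dots,1$, set

$$x_{j-1}=x_j-\kappa^jg_j(x_j).$$

This point is within $2\alpha\kappa^j\|\nabla f_j(x_j)\|$ of the exact proximal point. By (3) and the smoothness of $f_{j-1}$,

$$\|\nabla f_{j-1}(x_{j-1})\|\le(1+2/\kappa)\|\nabla f_j(x_j)\|.$$

All these gradient norms are thus at most $2\kappa^{-J}$. It follows that

$$\|x_0\|\le2(1+2\alpha)\sum_{j=1}^J\kappa^{j-J}\le3.$$

By convexity, $f(x_0)-f(x^*)\le8\kappa^{-J}\le\varepsilon$. Summing the costs of the $J$ calls gives the stated bound. ∎

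### A.5 Proof of Theorem 4

(a) For small $\varepsilon$, the choice $k=d$ satisfies (2). Theorem 2 gives $Q\ge\frac14(c\Lambda/d)^d-1$. Theorem 3 gives the matching upper bound.

(b) Suppose that $\Lambda/\log(d/\alpha)\to\infty$ along a subsequence. Apply Theorem 2 with

$$k=\Big\lfloor\min\Big\{d^{1/3},\ \frac{c_0\Lambda}{\log(2d/\alpha)}\Big\}\Big\rfloor.$$

Then $k\to\infty$, so $Q\ge(d\Lambda)^{ck}$ is superpolynomial.

Conversely, suppose that $\Lambda=O(\log(d/\alpha))$. If $\alpha\le(50d)^{-2}$, then $J=O(1)$ and Theorem 3 applies. Otherwise $1/\varepsilon=d^{O(1)}$ and Lemma 10 applies.

(c) Take $d=\lceil\Lambda^2\rceil$ and $k=\lfloor c_0\Lambda/(3\log\Lambda)\rfloor$. For small $\varepsilon$, condition (2) holds and $2\le k\le(d\Lambda)^{1/3}$. Theorem 2 gives $Q\ge(d\Lambda)^{ck}=\exp(\Omega(\Lambda))$, with an absolute implied constant. ∎

### A.6 Proof of Theorem 5

**Upper bounds.** We use the standard median-of-means construction (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016). Put $r=\alpha\|\nabla f(x)\|/3$. By Chebyshev's inequality, the mean of $\lceil36\sigma^2/\alpha^2\rceil$ replies is within $r$ of the gradient with probability at least $3/4$.

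Take $n$ independent such means. By Hoeffding's inequality, more than half of them are within $r$ of the gradient, except with probability $e^{-n/8}$. Select the mean around which the smallest ball contains more than half of the means. On the good event, this ball has radius at most $2r$ and contains a good mean. The selected mean then satisfies (1).

By Proposition 1, an algorithm making $T$ queries under Assumption 1 can thus be run with $O(\alpha^{-2}T\log(3T))$ samples and success probability at least $2/3$. We cut off the run if it exceeds $T$ queries.

For (a), use Theorem 3 with $\alpha=(50d)^{-2}$.

For (b), use $\alpha=(50d)^{-2}(d\Lambda)^{-\ell}$. If $\ell<d$, then $\log(1/\alpha)\ge\ell\log(d\Lambda)=\Lambda/\ell$, so $J\le4\ell+1$. In all cases $\min\{d,J\}\le4\ell+1$. Both $T$ and $\alpha^{-2}$ are therefore at most $(d\Lambda)^{C(1+\ell)}$.

**Lower bounds.** We may assume $\sigma\le1$. Let $G_v$ be the Gaussian law with mean $v$ and covariance $\sigma^2\|v\|^2I/d$. Replies drawn from $G_{\nabla f(x)}$ satisfy Assumption 2.

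Suppose that $v\ne0$ and $\|v'-v\|\le\alpha\|v\|$, with $\alpha\le1/2$. Writing $t=\|v'\|/\|v\|$,

$$\mathrm{KL}(G_{v'}\,\|\,G_v)=\frac d2(t^2-1-2\log t)+\frac{d\|v'-v\|^2}{2\sigma^2\|v\|^2}\le\frac{2d\alpha^2}{\sigma^2}.$$

By Pinsker's inequality, the total variation distance between the two laws is at most $\alpha\sqrt d/\sigma$. If $v=0$, then (1) forces $v'=0$ and the laws coincide.

Fix an integer $1\le k\le d$, and suppose that $S\le(d\Lambda)^k$. Put

$$\alpha=\frac{\sigma}{6\sqrt d\,(d\Lambda)^k}.$$

Given an oracle obeying Assumption 1, run the optimal sampling algorithm and turn each reply $g$ into a draw from $G_g$. Coupling the replies one at a time changes the success probability by at most $S\alpha\sqrt d/\sigma\le1/6$. We obtain an algorithm under Assumption 1 with $S$ queries and success probability at least $1/2$.

Here $\log(2d/\alpha)\le Ck\log(d\Lambda)$. Condition (2) therefore holds whenever $k^2\le c\Lambda/\log(d\Lambda)$. For every such $k$, Theorem 2 gives

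$$S\ge\min\big\{(d\Lambda)^k,\ m^k/4-1\big\}.$$

For (a), take $k=d$ and let $\varepsilon\to0$.

For (b), take $k=\lfloor c'\ell\rfloor$ with $c'>0$ sufficiently small. If $\ell\ge C$, then $k\ge2$ and

$$k^3\le\ell^3\le\frac{d\Lambda}{\log(d\Lambda)}\le d\Lambda.$$

The last estimate in Section A.2 gives $m^k/4-1\ge(d\Lambda)^{ck}$. Hence $S\ge(d\Lambda)^{c\ell}$. ∎
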